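# Well-Conditioned Multivariate Polynomial Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Pi_{m,n}$ be the space of polynomials of total degree at most $n$ in $m$ variables, and let $N=\binom{m+n}{n}$. Fix $m\ge3$ and $1<p<\infty$. We prove that for every $n\ge2$ the cube $[-1,1]^m$ contains exactly $N$ nodes, depending on $p$, whose discrete $\ell^p$ norm is equivalent on $\Pi_{m,n}$ to the Chebyshev-weighted $L^p$ norm up to a factor $O(\log n)$. For $p=2$ the square Chebyshev–Vandermonde matrix therefore has condition number $O(\log n)$. Once these nodes are given, the interpolant can be computed to relative accuracy $\varepsilon$ with $O(N\log^m(N/\varepsilon))$ operations and $O(N)$ memory. The nodes for $p\ge6m$ give uniform convergence for every function in $H^k([-1,1]^m)$, for integers $k>m/2$. All constants depend on $m$ and $p$. We give no bound on the cost of generating the nodes.

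## 1 Introduction

Interpolation recovers a polynomial from as many values as it has coefficients. Whether this can be done accurately depends on the nodes. Let $\Omega=[-1,1]^m$ and $N=\dim\Pi_{m,n}$.

**Problem 1.** Choose $N$ nodes $P_{m,n}\subset\Omega$ that are unisolvent for $\Pi_{m,n}$, and compute the interpolant $S_{m,n}f\in\Pi_{m,n}$ of a given function $f$.

**Question 1.** For the best choice of nodes:

1. How strongly are errors in the data amplified?
2. How fast can the interpolant be computed?
3. How well does it approximate $f$?

Chebyshev nodes settle these matters for $m=1$, and the Padua points [6] play the same role for $m=2$.

For general $m$, Hecht, Hoffmann, Cheeseman and Sbalzarini [1] solve Problem 1 on Newton grids in $O(N^2)$ time and $O(N)$ memory. They state a bound $O(\log^m n)$ for the norm of $S_{m,n}:H^k(\Omega)\to C^0(\Omega)$, and uniform convergence for periodic $f\in H^k(\Omega)$, $k>m/2$. They also require a well-conditioned Vandermonde matrix. This is supported by experiments, but they do not bound the condition number.

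Exact quasi-linear algorithms on such grids are known [5]. For $m\ge3$, however, the stability bounds in the literature known to us are powers of $N$:

- Leja-type grids have polynomially bounded Lebesgue constants [2]. The recent bound in [3] for $\Re$-Leja grids in the three-dimensional cube is $O(N^{2.30})$.
- Fekete points have Lebesgue constant at most $N$.
- The randomized interpolation of Dolbeault and Chkifa [4] has a stability factor of order $N$ in $L^2$.

Bounded $L^2$ constants are available if a fixed multiple of $N$ samples is allowed [4, 7], but the resulting polynomial no longer interpolates.

There is a geometric obstacle to using exactly $N$ samples. In the variables $x_i=\cos\theta_i$, the spectrum of $\Pi_{m,n}$ is a dilated cross-polytope. Zonotopes have Riesz bases of exponentials [8]. Chen and Zheng [9] proved that a polytope with a facet that is not centrally symmetric has none, and this covers the cross-polytope for every $m\ge3$.

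### 1.1 Statement of Contribution

We show that one logarithm is enough to get past this obstacle. For each fixed $m\ge3$ we obtain the following.

- **R1)** For each $1<p<\infty$ there are $N$ nodes satisfying Marcinkiewicz–Zygmund inequalities in $L^p$ with loss $O(\log n)$.
- **R2)** Given the nodes for $p=2$, interpolation to a prescribed accuracy takes quasi-linear time.
- **R3)** For the nodes with $p\ge6m$ and integers $k>m/2$, the operators $S_{m,n}:H^k(\Omega)\to C^0(\Omega)$ are uniformly bounded and converge without a periodicity assumption.

We decompose the problem along families of closed curves. On most families it reduces to univariate interpolation. On the others it is passed to a reserved part of the curves, where it leaves a similar problem of smaller degree. A recursion of depth $\log n$ would normally multiply errors by a power of $n$. We prevent this by damping the transfer from each level to the next.

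Several ideas have earlier sources. Splitting an interpolation problem along hypersurfaces goes back to Radon and to [14], and it underlies [1]. Placing nodes on self-intersecting curves comes from the Padua points [6]. Treating frequencies by residue classes is as in [8, 10]. Lemma 2 uses a borderline weight for the Muckenhoupt theory of interpolation [11, 12], and the atomization of measures as in [13]. Cancelling each defect against a newly created one is modelled on the Eilenberg swindle.

### 1.2 Paper Outline

Section 2 states the results, and Section 3 supplies the univariate tools. Sections 4 and 5 describe polynomials on the curves. Section 6 constructs the nodes and proves Main Result I. Section 7 derives the other results, and Section 8 discusses their limits.

## 2 Main Results

We identify $Q\in\Pi_{m,n}$ with $Q(\cos\theta_1,\dots,\cos\theta_m)$ on $\mathbb T^m$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\|\cdot\|$ for the normalized $L^p$ norm on a torus. On $\Omega$ this is the $L^p$ norm of the product Chebyshev measure.

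**Theorem 1 (Main Result I).** *Let $m\ge3$ and $1<p<\infty$. There is $C=C(m,p)$ such that for every $n\ge2$ there is a set $P_{m,n}\subset\Omega$ of exactly $N$ points with*
$$\frac{\|Q\|}{C\log n}\le\Big(\frac1N\sum_{x\in P_{m,n}}|Q(x)|^p\Big)^{1/p}\le C\|Q\|\qquad\text{for all }Q\in\Pi_{m,n}.$$
*In particular, $P_{m,n}$ is unisolvent. For $p=2$, its Vandermonde matrix in the orthonormal product Chebyshev basis has spectral condition number at most $C^2\log n$.*

**Theorem 2 (Main Result II).** *Let $m\ge3$ be fixed and $0<\varepsilon<1$. Suppose the nodes of Theorem 1 for $p=2$ and the values of $f$ at them are given. Then the Chebyshev coefficients of $S_{m,n}f$ can be computed with relative $\ell^2$ error $\varepsilon$ using $O(N\log^m(N/\varepsilon))$ operations and $O(N)$ memory. Real arithmetic and elementary functions are counted at unit cost.*

**Theorem 3 (Main Result III).** *Let $S_{m,n}$ use the nodes of Theorem 1 for $m\ge3$ and $1<p<\infty$. The constants below do not depend on $n$ or $f$.*

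1. *If $s>m/p$ is an integer and $f\circ\cos\in W^{s,p}(\mathbb T^m)$ has norm at most $1$, then*
$$\|f-S_{m,n}f\|\le Cn^{-s}\log n,\qquad \|f-S_{m,n}f\|_{C^0(\Omega)}\le Cn^{m/p-s}\log n.$$
2. *If $p\ge6m$ and $k>m/2$ is an integer, then every $f\in H^k(\Omega)$ satisfies*
$$\|f-S_{m,n}f\|_{C^0(\Omega)}\le Cn^{-1/6}\log n\,\|f\|_{H^k(\Omega)}.$$
*In particular, the operators $S_{m,n}:H^k(\Omega)\to C^0(\Omega)$ are uniformly bounded.*

## 3 Interpolation in Dimension 1

Fix $m$ and $p$, and let $p'=p/(p-1)$. For a finite set $Y$ put $|f|_Y=(\sum_Y|f|^p)^{1/p}$. The symbols $\lesssim$ and $\asymp$ hide constants that are independent of the degrees $n,k,K$. From now on $k$ and $K$ are odd. We use three classical facts (see [15]).

- **(F1)** Let $q$ have frequencies in $[-D,D]^r$, $D\ge1$. If $Y\subset\mathbb T^r$ has $O(1)$ points in each cube of side $1/D$, then $|q|_Y\lesssim D^{r/p}\|q\|$. Also $\|q(\cdot+t)-q\|\lesssim D|t|\,\|q\|$.
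- **(F2)** If $q$ has frequencies in $(-k/2,k/2)^r$ and $Y$ is a shifted uniform grid of $k^r$ points, then $|q|_Y\asymp k^{r/p}\|q\|$. For $r=1$ this persists when each point moves by at most $c_p/k$.
- **(F3)** Fourier projections onto half-spaces are uniformly bounded on $L^p$. For $c/n$-separated $Y,Z\subset\mathbb T$, the matrix $n^{-1}\cot\frac{s-z}2$, $s\in Y$, $z\in Z$, with the entries $|s-z|<c/n$ omitted, is uniformly bounded on $\ell^p$.

**Lemma 1.** *Let $\Sigma_0\subset\mathbb T$ have $2m$ points, and let $Z_0=\{s:ks\in\Sigma_0\}$.*

1. *Any values on $Z_0$ are attained by a trigonometric polynomial $h_0$ of degree at most $(m+1)k$ with $k^{1/p}\|h_0\|\lesssim|h_0|_{Z_0}$. The constant depends on $\Sigma_0$ only through its separation.*
2. *Let $\Sigma_1$ be finite and disjoint from $\Sigma_0$, and let $(m+1)k\le D\le C_0k$. There is a $c/k$-separated set $Z\supset Z_0$ of $2D+1$ points, at distance at least $c/k$ from $\{s:ks\in\Sigma_1\}$, with $k^{1/p}\|h\|\lesssim|h|_Z$ whenever $\deg h\le D$. The constants depend on $\Sigma_0,\Sigma_1,C_0$.*

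*Proof.* Take $h_0(s)=\sum_{\sigma\in\Sigma_0}\ell_\sigma(ks)h_\sigma(s)$. Here the $\ell_\sigma$ are Lagrange polynomials of degree at most $m$ for $\Sigma_0$, and $h_\sigma$ interpolates on $\{ks=\sigma\}$ with degree $(k-1)/2$. Then (F2) gives part 1.

For part 2, write $h=h_0+h_1\prod_{\sigma\in\Sigma_0}\sin\frac{ks-\sigma}2$ with $\deg h_1\le D-mk$. Add to $Z_0$ a uniform grid of $2(D-mk)+1$ points, perturbed as in (F2) to stay $c/k$ away from $\{ks\in\Sigma_0\cup\Sigma_1\}$. The values on this grid control $h_1$. ∎

The next lemma omits $2D+1$ samples. The resulting freedom is a polynomial $h$ of degree $D$, which can be read at selected points with prescribed weights.

**Lemma 2.** *Let $4mK\le n\le C_0K$ and $F=\{s:Ks\in\Sigma\}$, where $\Sigma$ is $c$-separated and has $2m$ or $2m+2$ points. Let $A\subset F$ be $c/k$-separated with gaps at most $2\pi/k$. Let $w:A\to[-1,1]\setminus\{0\}$ and $0\le D\le C_0k$. Suppose $n/k$ is sufficiently large in terms of $m,p,c,C_0$, and put $\ell=\log(n/k)$.*

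*Then there is a $c'/n$-separated set $Z$ of $2(n-D)$ points with $Z\cap F=F\setminus A$ and the following property. For every trigonometric polynomial $f$ of degree at most $n$ there is $h$ of degree at most $D$ with*
$$|f-wh|_A\lesssim\ell^{1/p'}|f|_Z,\qquad n^{1/p}\|f\|\lesssim\ell\,|f|_Z+(\ell k)^{1/p}\|h\|.\tag{1}$$
*The constants depend only on $m,p,c,C_0$.*

*Proof.* Put $\rho(s)=(1+n\operatorname{dist}(s,A))^{-1/p}$. We first construct a real trigonometric polynomial $\omega$ of degree $n-D$, with zero set $Z$, such that
$$|\omega(s)|\asymp\rho(s)\,n\operatorname{dist}(s,Z),\qquad\omega=w\ \text{ on }A.\tag{2}$$

*Step 1: the zeros.* The even number $n_1=2(n-D)-\#F$ lies in $[n,2n]$. Let $\mathrm P_r$ be the Poisson kernel with mean one, and put $r_1=e^{-R/n}$, $r_2=e^{-1/k}$. Let $\mu$ be the measure of mass $n_1$ with density
$$\frac1{2\pi}\Big(n_1+\frac1p\sum_{y\in A}(\mathrm P_{r_2}-\mathrm P_{r_1})(s-y)\Big).$$
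The sum is at most $Cn/R+C_ck$ in absolute value. For a large constant $R$ and large $n/k$, the density is therefore within ten percent of $n_1/2\pi$. The logarithmic potential of $\mu$ is
$$U(s)=\frac1{2p}\sum_{y\in A}\log\frac{\sin^2\frac{s-y}2+\sinh^2\frac1{2k}}{\sin^2\frac{s-y}2+\sinh^2\frac R{2n}}+\text{const}.$$
All terms except that of the nearest $y$ add up to $O(1)$. Hence $e^U\asymp\rho$ after normalization.

Cut $\mathbb T$ into arcs $I$ of mass $2$. In each arc place two points symmetrically about the barycentre of $\mu|_I$, at a distance between $|I|/8$ and $|I|/4$ from it. Since $I$ contains $O(1)$ points of $F$, we can keep both at distance $\gtrsim1/n$ from $F$. Call the resulting set $Z_1$.

Masses and first moments agree on each arc. So replacing $\mu|_I$ by the two unit masses changes the potential by $O((n\operatorname{dist}(s,I))^{-2})$ if $I$ is far from $s$. The $O(1)$ nearby arcs together change it by $\log(n\operatorname{dist}(s,Z_1))+O(1)$. Multiply the polynomial with zeros $Z_1$ by $\prod_{\sigma\in\Sigma}\sin\frac{Ks-\sigma}2$. After normalization, the product satisfies the first relation in (2) with zero set $Z_1\cup F$.

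*Step 2: the values.* For $y\in A$ let $y'$ be a nearest point of $Z_1$. Move the zero $y$ to $y+t_y$ and the zero $y'$ to $y'-t_y$, where $|t_y|\le c''/n$ and $c''$ is small. Away from $y$, this multiplies the polynomial by $1+O((n|s-y|)^{-2})$. The first relation in (2) therefore holds for the new polynomial $\omega_t$ and its zeros.

In particular $\omega_t(y)=t_y\psi_y(t)$, with $\psi_y$ continuous and $|\psi_y|\asymp n$. For a small constant $c'''>0$, Brouwer's theorem gives a fixed point of $t\mapsto(c'''w(y)/\psi_y(t))_y$. Then $\omega=\omega_t/c'''$ satisfies (2), and all $t_y$ are nonzero.

*Step 3: the estimates.* Put
$$f_Z(s)=\omega(s)\sum_{z\in Z}\frac{f(z)}{2\omega'(z)}\cot\frac{s-z}2 .$$
Then $f-f_Z$ vanishes on $Z$, so $f=f_Z+\omega h$ with $\deg h\le D$. Cut $\mathbb T$ into $k$ equal arcs. For a $c'/n$-separated set $Y$, let $V$ be the maximum of $\sum_{Y\cap I}\rho^p$ over these arcs. Always $V\lesssim\ell$, and $V\lesssim1$ for $Y=A$. We claim that
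$$|f_Z|_Y\lesssim(1+V^{1/p}\ell^{1/p'})\,|f|_Z.\tag{3}$$

By (2), $|\omega|\lesssim\rho$ and $|\omega'(z)|\asymp n\rho(z)$. A term with $|s-z|<c'/n$ contributes $O(|f(z)|)$. For the other terms it suffices to bound the matrix $\frac{\rho(s)}{n\rho(z)}\cot\frac{s-z}2$ on vectors $(a_z)$.

Suppose $s$ and $z$ lie in equal or adjacent arcs. Since $\rho^{-p}$ is $n$-Lipschitz, replacing $\rho(s)/\rho(z)$ by $1$ changes the entry by $O(\rho(s)\rho(z)^{p-1})$. Hölder's inequality bounds this error matrix by $V^{1/p}\ell^{1/p'}$, and (F3) bounds what remains.

For the other pairs, note that $\sum_{z\in I}|a_z|/\rho(z)\lesssim(n/k)|a|_{Z\cap I}$. Replace $s$ and $z$ in the cotangent by the midpoints of their arcs. The error is $O(k/j^2)$ if the arcs are $j$ steps apart. By (F3) at scale $1/k$, these pairs contribute $O(V^{1/p})$. This proves (3).

Apply (3) to $Y=A$ and to a uniform grid of $2n+1$ points. Finally, $n\|\omega h\|^p\lesssim\ell\sum_I\max_I|h|^p\lesssim\ell k\|h\|^p$ by (F1). This gives (1). ∎

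## 4 Multivariate Polynomials

Let $R_i$ change the sign of $\theta_i$. For $\eta=\pm1$, let $\mathcal T^\eta(d)$ be the space of trigonometric polynomials on $\mathbb T^m$ with frequencies of $\ell^1$ norm at most $d$ and with $q\circ R_i=\eta q$ for all $i$. Thus $\Pi_{m,n}=\mathcal T^+(n)$. Spaces of negative degree are zero.

### 4.1 Blocks and Sites

Put $u=(\cos k\theta_1,\dots,\cos k\theta_m)$ and
$$e_t^+=\prod_i\cos t_i\theta_i\quad(0\le t_i<k),\qquad e_t^-=\prod_i\sin t_i\theta_i\quad(1\le t_i\le k).$$
Comparing leading terms in each variable shows that every $q\in\mathcal T^\eta(d)$ has a unique expansion
$$q=\sum_te_t^\eta\,r_t(u)\quad\text{with polynomials }r_t,\qquad|t|+k\deg r_t\le d.\tag{4}$$

The *block* $\mathcal B_k^\eta(d)$ is the span of the $e_t^\eta$ with $|t|\le d$. The *site* of $y\in\mathbb T^m$ is the grid $S_k(y)=\{\theta:k\theta=y\}$, on which $u$ is constant. We call $y$ and its site *$c$-regular* if every $y_i$ is at distance at least $c$ from $\pi\mathbb Z$. Write $[q]=k^{m/p}\|q\|$.

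**Lemma 3.** *Let $S=S_k(y)$ be $c$-regular and $d\in\mathbb Z$. Then $|b|_S\asymp[b]$ for $b\in\mathcal B_k^\eta(d)$, and*
$$\ell^2(S)=\mathcal B_k^\eta(d)|_S\oplus\mathcal B_k^{-\eta}(mk-1-d)|_S$$
*is an orthogonal decomposition. The projection $\operatorname{pr}$ onto the first summand is bounded on $\ell^p(S)$. The constants depend only on $m,p,c$.*

*Proof.* In one variable, on $\{k\theta=y\}$,
$$\cos(k-t)\theta=\cos y\cos t\theta+\sin y\sin t\theta,\qquad\sin(k-t)\theta=\sin y\cos t\theta-\cos y\sin t\theta.$$
The spans of $e^{\pm it\theta}$, $0\le t<k/2$, are mutually orthogonal. Hence both the $e_t^+$ and the $e_t^-$ are bases, and $e_t^+\perp e_{t'}^-$ unless $t+t'=k$. Tensor products give the decomposition.

Represent functions on $S$ by their interpolants from (F2). Consider $\operatorname{pr}$, and the map that sends a function on $S$ to the combination of the $e_t^\eta$ with the same values. Both act separately on each group of frequencies $(\pm t_1,\dots,\pm t_m)$, by a matrix with bounded entries. That matrix depends on $t$ only through which $t_i$ vanish and which of the $2^m$ sums $\sum_i(t_i\text{ or }k-t_i)$ are at most $d$.

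Each map is thus a bounded combination of products of half-space projections, reflections and characters. Now apply (F1)–(F3). ∎

### 4.2 Columns

A *phase* is a vector $\varphi\in\mathbb R^m$ with $\varphi_m=0$ and
$$\operatorname{sep}\varphi:=\min_{i\ne j}\operatorname{dist}(\varphi_i-\varphi_j,\pi\mathbb Z)>0.$$
With $\mathbf 1=(1,\dots,1)$, its *column* is $\Gamma=\Gamma_k(\varphi)=\bigcup_\sigma S_k(\varphi+\sigma\mathbf 1)$. It consists of $k^{m-1}$ circles $\theta=s\mathbf 1+(\varphi+2\pi l)/k$, $l_m=0$, on which $\sigma=ks$. For a function $h$ on $\Gamma$ put
$$[h]_\Gamma^p=k\sum_{\text{circles}}\|h\|^p.$$
This is the mean of $|h|^p_{S_k(\varphi+\sigma\mathbf 1)}$ over $\sigma$.

On $\Gamma$ the vector $u$ runs through the ellipse $\mathcal C(\varphi)=\{\cos(\varphi+\sigma\mathbf 1)\}$. Polynomials in $u$ of degree at most $r$ restrict to the trigonometric polynomials in $\sigma$ of degree at most $r$. We lift the latter uniquely, preserving degree, to combinations of the monomials $u_m^a$ and $u_1u_m^a$.

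Let $M$ be even and let $\sigma_1,\dots,\sigma_M$ be distinct. Define $N_a=\prod_{a'<a}\sin\frac{\sigma-\sigma_{a'}}2$, with the extra factor $\cos\frac{\sigma-\sigma_a}2$ if $a$ is even. Put $N_*=\prod_{a\le M}\sin\frac{\sigma-\sigma_a}2$. Then $N_a$ has degree $\lfloor a/2\rfloor$ and vanishes at $\sigma_1,\dots,\sigma_{a-1}$, but not at $\sigma_a$. Newton expansion of the $r_t$ in (4) gives, on $\Gamma$,
$$q=\sum_{a\le M}N_ab_a+N_*q^*,\qquad b_a\in\mathcal B_k^\eta(d-k\lfloor a/2\rfloor),\quad q^*\in\mathcal T^\eta(d-kM/2).\tag{5}$$

Suppose the $\sigma_a$ are $c$-separated and their sites $S_a$ are $c$-regular. Forward substitution and Lemma 3 then give
$$[b_a]\lesssim\sum_{a'\le a}|q|_{S_{a'}}.\tag{6}$$
Taking $M$ large shows that $\mathcal T^\eta(d)|_\Gamma$ has dimension
$$\Delta_k^\eta(d)=\sum_{a\ge1}\dim\mathcal B_k^\eta(d-k\lfloor a/2\rfloor).$$

A point $\theta\in\Gamma$ is *ramified* if $k\theta_i\in\pi\mathbb Z$ for some $i$, which is then unique. This happens for $2m$ values of $\sigma$. For such a point $R_i\theta\in\Gamma$. We call $\theta$ a *mirror point* if $R_i\theta=\theta$. Otherwise we call $\{\theta,R_i\theta\}$ a *double point*; both of its points give the same point of $\Omega$.

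The *defect* $\partial^\eta h$ is the vector of the numbers $h(\theta)-\eta h(R_i\theta)$. It has one entry for each double point and, if $\eta=-1$, one for each mirror point.

**Lemma 4.** *Let $\operatorname{sep}\varphi\ge c$ and $D\ge(m+1)k$. Then $\Delta_k^\eta(D)$ equals $(2D+1)k^{m-1}$ minus the number of entries of the defect. If $h$ has degree at most $D$ on each circle of $\Gamma$, there is $q\in\mathcal T^\eta(D)$ with $[h-q]_\Gamma\lesssim|\partial^\eta h|$.*

*Proof.* For each $i$ there are $2k^m$ ramified points, and $2k^{m-1}$ of them are mirror points. So the defect has $mk^{m-1}(k-\eta)$ entries.

The numbers $|t|$ in (4) are equidistributed modulo $k$ and have mean $m(k-\eta)/2$. Therefore
$$\Delta_k^\eta(D)=\sum_t\Big(2\Big\lfloor\frac{D-|t|}k\Big\rfloor+1\Big)=k^{m-1}\big(2D+1-m(k-\eta)\big).$$
By Lemma 1(1), $\partial^\eta$ is onto and has a bounded right inverse. Its kernel contains $\mathcal T^\eta(D)|_\Gamma$ and has the same dimension, so the two spaces coincide. ∎

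## 5 Multivariate Interpolation

### 5.1 Decomposition onto Columns

Fix a phase $\Phi$ and an odd integer $\kappa$. For $r,l\ge0$ and $i<m$ put
$$\tau_r=\frac{r\operatorname{sep}\Phi}{4r+4},\qquad\varphi_i^{(l)}=\frac{\Phi_i+\tau_{\lfloor l/\kappa\rfloor}+2\pi l}\kappa .$$
For $\beta\in\mathbb N_0^{m-1}$ put
$$\varphi^\beta=(\varphi_1^{(\beta_1)},\dots,\varphi_{m-1}^{(\beta_{m-1})},0),\qquad\lambda(\beta)=2\beta_1+\beta_2+\dots+\beta_{m-1}.$$
Let $\mathrm{Box}=\{0,\dots,\kappa-1\}^{m-1}$. Then $\Gamma_{\kappa k}(\Phi)$ is the disjoint union of the columns $\Gamma_k(\varphi^\beta)$, $\beta\in\mathrm{Box}$.

The *sheet* $H_l\subset\mathbb R^m$ is the elliptic cylinder on which $(u_1,u_m)=(\cos(\sigma+\varphi_1^{(l)}),\cos\sigma)$ for some $\sigma$.

**Lemma 5.** *There are polynomials $G_\beta(u)$ of degree $\lambda(\beta)$ with the following properties.*

1. *The products $G_\beta u_m^a$ and $G_\beta u_1u_m^a$ of degree at most $r$ form a basis of the polynomials of degree at most $r$. Those with $\beta_1=l$ are linearly independent on $H_l$.*
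2. *$G_\beta$ vanishes on $H_l$ for $l<\beta_1$. It vanishes on $\mathcal C(\varphi^{\beta'})$ if $\beta'_1=\beta_1$ and $\beta'_i<\beta_i$ for some $i$. If $\beta\notin\mathrm{Box}$, it vanishes on $\mathcal C(\varphi^{\beta'})$ for all $\beta'\in\mathrm{Box}$.*
3. *On $\mathcal C(\varphi^\beta)$, $G_\beta$ does not vanish at the ramified values of $\varphi^\beta$. If $\beta\in\mathrm{Box}$, it vanishes only where $\kappa\sigma$ is a ramified value of $\Phi$.*

*Proof.* The sheet $H_l$ is the zero set of
$$u_1^2-2u_1u_m\cos\varphi_1^{(l)}+u_m^2-\sin^2\varphi_1^{(l)}.$$
Take the product of these quadrics over $l<\beta_1$. For each $2\le i<m$ and $l<\beta_i$, multiply by the linear form $u_i-\alpha u_1-\alpha'u_m$ that equals $u_i-\cos(\sigma+\varphi_i^{(l)})$ on $H_{\beta_1}$.

If $\beta_1<\kappa\le\beta_i$, replace the first $\kappa$ of these linear forms by $T_\kappa(u_i)-\alpha T_\kappa(u_1)-\alpha'T_\kappa(u_m)$, where $T_\kappa$ is the Chebyshev polynomial. Choose the coefficients so that this equals $T_\kappa(u_i)-\cos(\kappa\sigma+\Phi_i)$ on all $H_l$, $l<\kappa$. On $H_{\beta_1}$ the replacement changes only a constant factor. This defines $G_\beta$, and part 2 is immediate.

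Use the graded lexicographic order with $u_{m-1}>\dots>u_1>u_m$. The leading monomial of $G_\beta$ is $u_1^{2\beta_1}u_2^{\beta_2}\cdots u_{m-1}^{\beta_{m-1}}$. This gives the basis. After the common quadrics are removed, the products with $\beta_1=l$ have distinct leading monomials not divisible by $u_1^2$. Hence they are independent on $H_l$.

Write $\varphi=\varphi^\beta$. On $\mathcal C(\varphi)$, $G_\beta$ is a nonzero constant times the product of the factors
$$\sin\Big(\sigma+\tfrac12(\varphi_i+\varphi_i^{(l)})\Big)\quad(l<\beta_i),\qquad\sin\Big(\sigma+\tfrac12(\varphi_1-\varphi_1^{(l)})\Big)\quad(l<\beta_1).$$
Give the first factor the index $i$ and the second the index $m$. At a zero of a factor with index $i$, the number $\kappa\sigma+\Phi_i$ is within $\operatorname{sep}\Phi/4$ of $\pi\mathbb Z$. It lies in $\pi\mathbb Z$ if $\beta\in\mathrm{Box}$. So $\sigma+\varphi_{i'}\in\pi\mathbb Z$ is impossible for $i'\ne i$. For $i'=i$ it would force two members of one sequence $(\varphi^{(l)}_j)_l$ to agree modulo $2\pi$, and they do not. ∎

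By (4), every $q\in\mathcal T^\eta(d)$ now has a unique expansion
$$q=\sum_\beta G_\beta\sum_{a\ge1}N_{\beta,a}\,b_{\beta,a},\qquad b_{\beta,a}\in\mathcal B_k^\eta\big(d-k\lambda(\beta)-k\lfloor a/2\rfloor\big).\tag{7}$$
Here $(N_{\beta,a})_a$ is any lifted Newton basis on $\mathcal C(\varphi^\beta)$. Only the terms with $\beta\in\mathrm{Box}$ survive on $\Gamma_{\kappa k}(\Phi)$, and they are triangular in the lexicographic order of $(\beta,a)$. Therefore
$$\dim\mathcal T^\eta(d)=\sum_\beta\Delta_k^\eta(d-k\lambda(\beta)),\qquad\Delta_{\kappa k}^\eta(d)=\sum_{\beta\in\mathrm{Box}}\Delta_k^\eta(d-k\lambda(\beta)).\tag{8}$$

### 5.2 Transport between Columns

Let $(i_1,\dots,i_{2m-2})=(1,\dots,m-1,1,\dots,m-1)$. A *route* consists of phases $\varphi^0,\dots,\varphi^{2m-2}$, where $\varphi^r$ differs from $\varphi^{r-1}$ only in coordinate $i_r$, together with numbers $\sigma_r$ satisfying
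$$2\sigma_r\equiv-\varphi^{r-1}_{i_r}-\varphi^r_{i_r}\pmod{2\pi}.$$
Then $R_{i_r}$ maps $S_k(\varphi^{r-1}+\sigma_r\mathbf 1)$ onto $S_k(\varphi^r+\sigma_r\mathbf 1)$. We call this pair of sites a *link*. The $2m-3$ intermediate columns are the *relays* of the route.

The route carries data from its *start site* $S=S_k(\varphi^0+\sigma_1\mathbf 1)$ to its *end site* $S'=S_k(\varphi^{2m-2}+\sigma_{2m-2}\mathbf 1)$. Values are copied across each link. On each circle of the $r$-th relay they are interpolated with degree $(k-1)/2$ at $\sigma_r$ and evaluated at $\sigma_{r+1}$. This defines a linear map $W:\ell^p(S)\to\ell^p(S')$.

**Lemma 6.** *There is $0<\varepsilon_0\le\pi/(4m)$, depending only on $m,p$, with the following property. Suppose $S$ is $\pi/(4m)$-regular and all $\sigma_r$ lie in an interval of length $\varepsilon_0$. Then $S'$ is $\pi/(8m)$-regular, $\|W\|\le2$, and*
$$|\operatorname{pr}W(b|_S)|_{S'}\gtrsim[b]\qquad\text{for all }b\in\mathcal B_k^\eta(d),$$
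*where $\operatorname{pr}$ projects onto $\mathcal B_k^\eta(d)|_{S'}$.*

*Proof.* By (F1) and (F2), each relay differs by $O(\varepsilon_0)$ in norm from simply shifting the points along their circles. Each coordinate $i<m$ is reflected twice. So the shifts and reflections compose to a translation of size $O(\varepsilon_0/k)$. By (F1), $|W(b|_S)-b|_{S'}\lesssim\varepsilon_0[b]$. Lemma 3 finishes the proof. ∎

## 6 Recursive Construction of the Nodes

We choose constants in this order: a large odd $B$, a small $\delta>0$, and a large odd $\kappa_0$. All of them depend only on $m$ and $p$. For the finitely many $n<4m\kappa_0$, any unisolvent set proves Theorem 1. Otherwise choose an even $J\ge0$ such that
$$K=\kappa_0B^J\quad\text{satisfies}\quad4mK\le n<4mB^2K.$$
Let $\Phi_i=\pi i/m$ for $i<m$ and $\Phi_m=0$. The column $\mathcal R=\Gamma_K(\Phi)$ is the reserved part of the curves. Put $L=\log n$ and $M=2(mB+m+2)$.

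### 6.1 The Tree of Tasks

For $0\le j\le J$ and $\xi\in\mathbb Z^{m-1}$ put
$$k_j=B^{J-j},\qquad\kappa_j=K/k_j,\qquad\varphi_j(\xi)=\frac{\Phi+2\pi(\xi,0)}{\kappa_j},\qquad\Gamma^j(\xi)=\Gamma_{k_j}(\varphi_j(\xi))\subset\mathcal R.$$
For $i\le j$, the columns $\Gamma^i(\xi)$ and $\Gamma^j(\xi')$ are disjoint unless $\xi\equiv\xi'\pmod{\kappa_i}$.

Apply Lemma 5 with $\kappa=\kappa_0$ and $k=k_0$, and put $d_\beta=n-k_0\lambda(\beta)$. Call $\beta\notin\mathrm{Box}$ *tall* if $d_\beta\ge(m+1)k_0$, and *short* if $0\le d_\beta<(m+1)k_0$. Tall terms of (7) will be sampled directly. Short terms are passed to $\mathcal R$.

A *task* of level $j$ is a pair $(\xi,d)$ with $0\le d<mBk_j$. Its parity is $\eta=(-1)^j$. The tasks of level $0$ are the pairs $(\beta,d_\beta)$ with $\beta$ short. Each task receives offsets $v,v_1,\dots,v_M\in\mathbb Z^{m-1}$, chosen below. With $k=k_j$, they determine three things.

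- **The absorber** is the column $\Gamma^j(\xi+v)$. It has parity $-\eta$ and degree $D=d^*+kM/2$, where $d^*=mk-1-d$. Note that $D\ge(m+1)k$.
- **Route $a$**, for $1\le a\le M$, starts at $\varphi_j(\xi)$. It replaces the coordinates of $\xi$ one after another by those of $\xi+v_a$, and then by those of $\xi+v$. At level $0$ we use $\varphi_1^{(\beta_1)}$ as the first coordinate of the starting phase. This adds $\tau/\kappa_0$ to it, where $\tau=\tau_{\lfloor\beta_1/\kappa_0\rfloor}$.
- **The children**, if $j<J$, are those pairs $(\xi+v+\kappa_jl,\ d^*-k_{j+1}\lambda(l))$, $l\in\{0,\dots,B-1\}^{m-1}$, whose degree is nonnegative. Their columns lie in the absorber.

Only tasks with $d<mk_j$ have children. At level $J$ we have $k=1$ and $-\eta=-1$, so $\mathcal T^{-\eta}(d^*)=0$.

The *ports* of a relay are the points of the two sites where its route enters and leaves it. The ports of an absorber are its own ramified points, the end sites of its routes, and the start sites of the routes of its children. The site where a route of level $0$ enters its first relay is an *entry site*.

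Every port is a ramified point of $\mathcal R$, with one exception. On an entry site with $\tau\ne0$ we have $K\theta_1\in-\tau/2+\pi\mathbb Z$.

**Proposition 7.** *For suitable $B$ and all sufficiently large $\kappa_0$, the offsets can be chosen so that:*

1. *All relays and absorbers are pairwise disjoint. They are also disjoint from $\Gamma^0(\beta)$ for every short $\beta$.*
2. *Every route satisfies the hypotheses of Lemma 6, and every absorber has a phase with $\operatorname{sep}\ge c$.*
3. *On each circle of a relay or absorber of level $j$, the ports are $c/k_j$-separated.*

*Here $c>0$ depends only on $m,p,B$.*

*Proof.* Put $\varepsilon_1=\varepsilon_0/(2m)$ and $\varepsilon_2=\varepsilon_1/(100m)$. Partition the torus of phases into $C_1$ cubes of side at most $\varepsilon_2$.

*Families.* We group the tasks of each level into families, whose members will receive the same offsets. At level $0$, a family is specified by $\lfloor\beta/\kappa_0\rfloor$, by $\lambda(\beta)$, and by the cube containing $\varphi_0(\beta)$. At higher levels it is specified by the family of the parent, by $\lambda(l)$, and by the cube containing the phase.

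By induction, the members of a family have the same degree and the same integer $\lambda(\xi)$, and their vectors $\xi$ are distinct modulo $\kappa_j$. The number of families at level $0$ is bounded in terms of $B$.

A family has at most $mBC_1$ child families. At most $mC_1$ of these have children themselves, because only $m$ values of $\lambda(l)$ give a degree in $[0,mk_{j+1})$. Take $B\ge2mC_1$. Then level $j$ has at most $C(B)(B/2)^j$ families.

*Geometry.* Fix a family and write $\bar v=\pi v/\kappa_j$ and $\bar v_a=\pi v_a/\kappa_j$. For a member with phase $\varphi$, route $a$ has the parameters
$$\sigma_{a,i}=-\varphi_i-\bar v_{a,i},\qquad\sigma_{a,m-1+i}=\sigma_{a,i}-\bar v_i\qquad(1\le i<m).$$
At level $0$, $\sigma_{a,1}$ is shifted by $O(1/\kappa_0)$, which is negligible below.

Choose one member $\varphi^\circ$, and choose $\sigma^\circ$ so that $\varphi^\circ+\sigma^\circ\mathbf 1$ is $\pi/(2m)$-regular. We confine the offsets to intervals in three steps.

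(a) Confine $\bar v_1,\dots,\bar v_{m-1}$ successively to subintervals of $[-\varepsilon_1/4,\varepsilon_1/4]$ of length $\varepsilon_2/2$. Do this so that the coordinates of $\varphi^\circ+2(\bar v,0)$ stay $\varepsilon_1/(10m)$ apart modulo $\pi$. Then all absorbers of the family have $\operatorname{sep}\ge\varepsilon_1/(20m)$.

(b) Confine $\bar v_{a,i}$ so that $\sigma_{a,i}\in\sigma^\circ+i\varepsilon_1+[0,\varepsilon_1/4]$ for $\varphi^\circ$. Then Lemma 6 applies to all members, and consecutive parameters of a route differ by at least $\varepsilon_1/8$.

(c) If $j\ge1$, then on the start site of route $a$ we have $k_{j-1}\theta_1=-B\bar v_{a,1}$ for every member. Consider the values of $k_{j-1}\theta_1$ on the ramified points and end sites of the parents' absorbers. The parents form one family, so these values lie in $2m+1$ arcs of total length less than $\pi$. If $B\varepsilon_1\ge8\pi$, we can shrink the common interval of the $\bar v_{a,1}$ so that $-B\bar v_{a,1}$ keeps a positive distance from these arcs. Finally, at every level, give the $\bar v_{a,1}$ mutually separated subintervals for different $a$, and do the same for the $\bar v_{a,m-1}$.

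Any choice from these intervals satisfies parts 2 and 3. All intervals have length at least $c(B)$.

*Disjointness.* First reserve the values $\lambda(\beta)$ of the short $\beta$, as values of level $0$. Then treat the families level by level. For one family, the absorbers share one value of $\lambda$, and so do the relays at each position of each route. It suffices to make these $O(M)$ values distinct modulo $\kappa_j$, and different modulo $\kappa_i$ from every value used earlier at a level $i\le j$.

Choose the integer offsets independently and uniformly in their intervals. Each new value, and each difference of two new values, is an affine function of the offsets with some coefficient $\pm1$ or $\pm2$. It therefore lies in a given class modulo the odd number $\kappa_i$ with probability at most $C(B)/\kappa_i$. The probability of any conflict is at most
$$C(B)\sum_{i\ge0}\frac{(B/2)^i}{\kappa_0B^i}\le\frac{2C(B)}{\kappa_0}<1.$$
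So a valid choice exists. ∎

### 6.2 Nodes on the Reserved Column

On every circle of a relay or absorber, apply Lemma 2 with $A$ the set of ports. Use the degree $(k-1)/2$ for a relay and $D$ for an absorber. Let $F$ be the set of ramified points of $\mathcal R$ on the circle. On a first relay of level $0$ with $\tau\ne0$, add to $F$ the points with $K\theta_1\in-\tau/2+\pi\mathbb Z$. The weights are:

- $w=\delta^a$ on the site where route $a$ leaves its last relay;
- $w$ equal to the parity of the absorber at one point of each of the absorber's own double points;
- $w=1$ at all other ports.

On every remaining circle of $\mathcal R$, apply Lemma 1(2) with $k=K$ and $D=n$, keeping all ramified points.

Let $P_{\mathcal R}$ be the image in $\Omega$ of all the resulting sets $Z$, of the mirror points of absorbers of parity $-1$, and of the entry sites. Let $P'$ be $P_{\mathcal R}$ without the entry sites.

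**Proposition 8.** $\ \#P_{\mathcal R}\le\Delta_K^+(n)+\sum_{\beta\text{ short}}\Delta_{k_0}^+(d_\beta)$.

*Proof.* Suppose first that every circle carried $2n+1$ nodes, including its ramified points. Counting each double point once would give $\Delta_K^+(n)$ nodes, by Lemma 4. We correct this count for each task.

Its absorber carries $(2D+1)k^{m-1}$ fewer points, and each relay carries $k^m$ fewer. Each entry of the absorber's defect adds one: it is either a double point that is no longer counted twice, or an additional mirror node. For the same reason each link adds $k^m$. For an entry site with $\tau\ne0$, these $k^m$ points are additional nodes.

A route has one more link than it has relays. By Lemma 4, the total correction is therefore $Mk^m-\Delta_k^{-\eta}(D)$.

Put $d_a=d-k\lfloor a/2\rfloor$. Then
$$D-k\lfloor(M+1-a)/2\rfloor=mk-1-d_a,\tag{9}$$
and $d_a<0$ for $a>M$. By (5) and Lemma 3, the correction equals $\Delta_k^\eta(d)-\Delta_k^{-\eta}(d^*)$. By (8), the second term is the sum of the first terms of the children. It is zero for a task without children. The sum over the tree telescopes. ∎

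### 6.3 Stability on the Reserved Column

Let $f\in\Pi_{m,n}$. For a task $\gamma$, let $z_a^\gamma$ be the vector of values of $f$ on the start site of route $a$. Let $W_a$ be the transport map of that route, and let $\operatorname{pr}_a$ project onto $\mathcal B_k^\eta(d_a)$ on its end site. Put
$$I_\gamma=\sum_a|z_a^\gamma|,\qquad I_j^p=\sum_{\gamma\text{ of level }j}I_\gamma^p.$$

**Proposition 9.** *If $\delta$ is small enough in terms of $m,p,B$, then*
$$[f]_{\mathcal R}\le C\big(L|f|_{P'}+I_0\big),\qquad|\operatorname{pr}_aW_az_a^\gamma|\le C_*\delta I_\gamma+CL|f|_{P'}$$
*for every task $\gamma$ and every $a$. The constant $C_*$ is independent of $\delta$ and $\kappa_0$.*

*Proof.* Lemma 2 provides a function $h$ on the relays and absorbers. Let $E_\gamma$ be the $\ell^p$ norm of $f-wh$ over the ports of the relays and absorber of $\gamma$, together with the values of $f$ at the mirror nodes of that absorber. By (1),
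$$\sum_\gamma E_\gamma^p\lesssim L^{p-1}|f|_{P'}^p.\tag{10}$$
Up to (14), implied constants depend only on $m,p,B$.

*One task.* The function $f$ takes equal values at the two points of a double point or link. Hence $h$ has defect $O(E_\gamma)$ on the absorber $\Gamma$. Lemma 4 gives $q_\gamma\in\mathcal T^{-\eta}(D)$ with $[h-q_\gamma]_\Gamma\lesssim E_\gamma$.

Following route $a$, we find that $h$ has norm $O(I_\gamma+E_\gamma)$ on each relay. On the end site $S'_a$ we find
$$|q_\gamma-\delta^aW_az_a^\gamma|_{S'_a}\lesssim E_\gamma.\tag{11}$$

Expand $q_\gamma$ by (5), taking the end sites in the reverse order $S'_M,\dots,S'_1$. By (9), the block $b'_a$ attached to $S'_a$ lies in $\mathcal B_k^{-\eta}(mk-1-d_a)$, and $q^*\in\mathcal T^{-\eta}(d^*)$. By (6) and (11),
$$[b'_a]\lesssim\delta^aI_\gamma+E_\gamma.$$
On $S'_a$ only the blocks $b'_{a'}$ with $a'\ge a$ are visible, and $\operatorname{pr}_a$ annihilates $b'_a$ by Lemma 3. Applying $\operatorname{pr}_a$ to (11) and dividing by $\delta^a$ gives
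$$|\operatorname{pr}_aW_az_a^\gamma|\lesssim\delta I_\gamma+\delta^{-M}E_\gamma.\tag{12}$$
Together with (10), this is the second assertion. The bounds for the $b'_a$ also give
$$[q_\gamma-N_*q^*]_\Gamma\lesssim\delta I_\gamma+E_\gamma.\tag{13}$$

*The children.* If $\gamma$ has no children, then $q^*=0$. Otherwise expand $q^*$ on $\Gamma$ by (7), with $\kappa=B$ and with the start sites of each child as Newton sites.

On the start site $(l,a)$, the function $N_*q^*$ is a multiple of $b_{l,a}$ plus multiples of earlier blocks. All coefficients are bounded. The coefficient of $b_{l,a}$ is bounded below, by Lemma 5(3) and Proposition 7. Apply the child's map $\operatorname{pr}_aW_a$ and use Lemma 6 and forward substitution. This bounds all $[b_{l,a}]$ by the sum of the norms $|\operatorname{pr}_aW_a(N_*q^*)|$ over all start sites.

For a child $\gamma'$, the vector $z_a^{\gamma'}$ differs from the values of $q_\gamma$ by $O(E_\gamma)$. In particular, $I_{\gamma'}\lesssim[q_\gamma]_\Gamma+E_\gamma$. Let $\widetilde E_\gamma=E_\gamma+\sum_{\gamma'}E_{\gamma'}$. Using (13) for $\gamma$ and (12) for its children, we obtain
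$$[q_\gamma]_\Gamma\lesssim\delta I_\gamma+\delta[q_\gamma]_\Gamma+\delta^{-M}\widetilde E_\gamma.\tag{14}$$

For small $\delta$ the middle term is absorbed. A task has at most $B^{m-1}$ children. After decreasing $\delta$ once more, we get
$$I_{j+1}^p\le\tfrac12I_j^p+C\sum_{\gamma\text{ of level }j}\widetilde E_\gamma^p.\tag{15}$$

*Summation.* Put $\ell_j=\log(n/k_j)$. Then $\ell_j\le L$ and $\ell_j\lesssim1+j$. Add the second inequality of (1) over all relay and absorber circles, and Lemma 1(2) over the other circles. The nodes on those other circles may include entry sites, which contribute $O(I_0)$. We obtain
$$[f]_{\mathcal R}^p\lesssim L^p|f|_{P'}^p+I_0^p+\sum_j\ell_j\Big(I_j^p+\sum_{\gamma\text{ of level }j}\widetilde E_\gamma^p\Big).$$
By (15), the last sum is $O(I_0^p+L\sum_\gamma E_\gamma^p)$. Now use (10). ∎

### 6.4 Proof of Main Result I

Put $k=k_0$. Constants may now depend on $\kappa_0$. Since $n/k$ is bounded, only finitely many configurations in the variable $u$ occur, as $n$ varies.

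Expand $f$ by (7), and let $f_0$ be the sum of the terms with $\beta\in\mathrm{Box}$. All other terms vanish on $\mathcal R$. Forward substitution at fixed regular sites gives $[f_0]\lesssim[f]_{\mathcal R}$.

List the other terms as $F_1,F_2,\dots$, by increasing $\beta_1$. For each value of $\beta_1$, use the following order.

- First come the tall $\beta$, in lexicographic order. Each gives one term $G_\beta q_\beta$, where $q_\beta=\sum_aN_{\beta,a}b_{\beta,a}$.
- Then come the pairs $(\beta,a)$ with $\beta$ short and $a\le M$, by increasing degree of $g_i=G_\beta N_{\beta,a}$. Each gives one term $g_ib_i$.

Put $f_{<i}=f_0+\sum_{i'<i}F_{i'}$. We choose sets $Y_i$ in this order, so that all later terms vanish on $Y_i$.

*Tall terms.* On each circle of $\Gamma_k(\varphi^\beta)$ apply Lemma 1(2), keeping the ramified points and avoiding the zeros of $G_\beta$. This is possible by Lemma 5(3). By Lemma 4, the union $Y_i$ gives at most $\Delta_k^+(d_\beta)$ nodes.

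Later terms vanish on $Y_i$ by Lemma 5(2). Indeed, a short index with the same $\beta_1$ has larger $\lambda$, so one of its other coordinates is larger. Since $[q_\beta]$ is controlled by the norm of $q_\beta$ on the column, by (6), we get
$$[F_i]\lesssim|f|_{Y_i}+[f_{<i}].$$

*Short terms.* Let $S_k(y_i^0)$ be the start site of route $a$ of the task $\beta$, and let $z_i$ be the values of $f$ there. This site has the same image in $\Omega$ as the entry site, which lies on $\mathcal R$. Hence $f=f_{<i}$ on it.

We chose the starting phase so that $\cos y_i^0\in H_{\beta_1}$. By Lemma 5(1), $g_i$ does not vanish identically on this connected analytic hypersurface. So there are points $y_i$, arbitrarily close to $y_i^0$, with $\cos y_i\in H_{\beta_1}$ and $g_i(\cos y_i)\ne0$. We replace the entry site by $Y_i=S_k(y_i)$.

Subtract multiples of $g_i$ from the later $g_{i'}$ with the same $\beta_1$, so that they vanish at $\cos y_i$. The degrees are increasing, so this does not raise them, and $b_i$ changes only within its block. Independence on the sheet and all previous vanishing properties are kept. Terms with larger $\beta_1$ vanish on the whole sheet.

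Put $\tilde b_i=g_i(\cos y_i)b_i$. Then $f=f_{<i}+\tilde b_i$ on $Y_i$. Comparing the two sites by (F1) gives
$$|z_i+\tilde b_i|_{S_k(y_i^0)}\le|f|_{Y_i}+C|y_i-y_i^0|\big([f_{<i}]+[\tilde b_i]\big).\tag{16}$$

*The lower bound.* Let $P$ consist of $P'$ and the images of all $Y_i$. Put
$$\Xi=|f|_P+[f]_{\mathcal R}+\sum_i[\tilde b_i].$$
By induction, $[f_{<i}]\le C_i\Xi$, where $C_i$ depends only on the choices made before step $i$. Given $\zeta>0$, we can therefore choose the $y_i$ successively so that the last term of (16) is at most $\zeta\Xi$.

Fix a task $\gamma$ of level $0$, and sum over its $M$ short terms. Lemma 6, Proposition 9 and (16) give
$$\sum[\tilde b_i]\le C'\delta I_\gamma+C\big(L|f|_P+\zeta\Xi\big),\qquad I_\gamma\le C'\sum[\tilde b_i]+C\big(|f|_P+\zeta\Xi\big).$$
Here $C'$ depends only on $m,p,B$, and $C$ does not depend on $\zeta$ or the $y_i$. We may assume that $\delta$ was chosen with $C'^2\delta\le1/2$. Summing over the boundedly many tasks of level $0$ then yields
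$$\sum_i[\tilde b_i]+I_0\lesssim L|f|_P+\zeta\Xi.$$
Proposition 9 now gives $\Xi\lesssim L|f|_P+\zeta\Xi$. Fix $\zeta$ small enough to absorb the last term. Then
$$N^{1/p}\|f\|\asymp[f]\lesssim\Xi\lesssim L|f|_P,$$
which is the lower bound of Theorem 1.

*The number of nodes.* Moving the entry sites does not increase the count in Proposition 8. So by (8),
$$\#P\le\Delta_K^+(n)+\sum_{\beta\text{ short or tall}}\Delta_k^+(d_\beta)=N.$$
The lower bound shows that evaluation at $P$ is injective on $\Pi_{m,n}$. Hence $\#P=N$.

*The upper bound.* The nodes come from boundedly many columns, with $O(1)$ points on each arc of length $1/n$, and from boundedly many sites. Consequently:

$(*)$ Their lifts to $\mathbb T^m$ have $O(1)$ points in each cube of side $1/n$.

The upper bound follows from (F1). ∎

## 7 Computation and Approximation Theory

*Proof of Theorem 2.* Let $V$ be the Vandermonde matrix in the orthonormal Chebyshev basis, scaled by $N^{-1/2}$. By Theorem 1, the spectrum of $G=V^{\mathsf T}V$ lies in $[c/L^2,C]$.

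We use the nonequispaced FFT [16] in the following form. For fixed $m$ and $N$ points $\theta_x$, all sums $\sum_xw_xe^{i\alpha\cdot\theta_x}$, $\alpha\in[-2n,2n]^m$, can be computed with error at most $\varepsilon'\sum|w_x|$. The cost is $O(N\log N+N\log^m(1/\varepsilon'))$ operations and $O(N)$ memory.

Take $\varepsilon'=c'\varepsilon N^{-3}$. Compute the right side of the normal equations and the moments
$$N^{-1}\sum_x\prod_i\cos\alpha_i\theta_{x,i}.$$
Each entry of $G$ is a fixed combination of the moments at the indices $(\alpha_i\pm\alpha'_i)_i$. We thus obtain a symmetric matrix $\widetilde G$ with $\|\widetilde G-G\|_{2\to2}=O(N\varepsilon')$. It can be applied in $O(N\log N)$ operations, as a convolution of even extensions.

For small $c'$, these perturbations change the solution by a relative error of at most $\varepsilon/2$. Conjugate gradients for $\widetilde G$ needs $O(L\log(2L/\varepsilon))$ steps. Since $m\ge3$, the total cost is $O(N\log^m(N/\varepsilon))$. ∎

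*Proof of Theorem 3.* For part 1, de la Vallée Poussin means give $f=Q+\sum_{j\ge0}f_j$. Here $Q\in\Pi_{m,n}$, each $f_j$ has degree $O(2^jn)$, and $\|f_j\|\lesssim(2^jn)^{-s}$. By $(*)$ and (F1),
$$N^{-1/p}|f-Q|_P\lesssim\sum_j2^{jm/p}(2^jn)^{-s}\lesssim n^{-s}.$$
Theorem 1 gives $\|S_{m,n}f-Q\|\lesssim Ln^{-s}$, and the first estimate follows. The second follows from Nikolskii's inequality $\|q\|_\infty\lesssim(\deg q)^{m/p}\|q\|$, applied to $S_{m,n}f-Q$ and to each $f_j$.

For part 2, the same inequality and Theorem 1 bound the norm of $S_{m,n}$ on $C^0(\Omega)$ by $Cn^{m/p}L\le Cn^{1/6}L$. Since $k-m/2\ge1/2$, the space $H^k(\Omega)$ embeds in the Hölder space $C^{0,1/3}(\Omega)$. By Jackson's theorem, the best uniform approximation of $f$ from $\Pi_{m,n}$ has error $O(n^{-1/3}\|f\|_{H^k(\Omega)})$. Lebesgue's inequality finishes the proof. ∎

## 8 Discussion and Conclusions

In every fixed dimension $m\ge3$, total-degree interpolation on the cube needs no oversampling to be stable in $L^p$, $1<p<\infty$, up to one logarithm. The power of the logarithm does not grow with the dimension. It enters only through Lemma 2, because the errors of the different levels are summed geometrically in (15).

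The results have three limitations.

1. The constants depend on $m$ and $p$ and are very large. Nothing is claimed when $m$ grows with $n$.
2. The nodes depend on $p$. Theorem 2 and Theorem 3(2) therefore concern different node sets.
3. The algorithm is iterative and takes the nodes as input. We have neither implemented their construction nor bounded its cost.

We do not prove that the factor $\log n$ is necessary. The absence of Riesz bases for the cross-polytope [9] suggests that some growth is unavoidable, and its exact order remains to be determined.
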